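\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\spn}{span}

\title{\bf A Short Regret Analysis for Kernelized Markov Decision Processes
under Nystr\"om Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

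\begin{abstract}
We give a short, self-contained proof of the regret bound of Chowdhury and
Gopalan for Kernel-UCRL under Nystr\"om approximation. The proof needs neither
matrix concentration nor a bound on the size of the dictionary, and it saves a
logarithmic factor. We add one easily computed term to the confidence width of
the algorithm, and we show that the bound is false for the uncorrected width.
\end{abstract}

\section{INTRODUCTION}

An agent that learns to control an unknown Markov decision process (MDP) online
is judged by its regret against an optimal policy. When states and actions are
continuous, low regret requires a model that generalizes. One such model places
the mean reward and transition functions in reproducing kernel Hilbert spaces
(RKHSs). Exact kernel regression becomes expensive as data accumulate, so
Chowdhury and Gopalan \cite{source} project the data onto a random dictionary of
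past observations. Their main result \cite[Theorem 1]{source} states that the
resulting algorithm, Kernel-UCRL, essentially keeps the regret bound of the exact
method \cite{exact}.

Their proof imports seven results from \cite{exact,heavy,bkb,oful}. The deepest
is the guarantee of \cite{bkb} on the accuracy and size of the dictionary, which
rests on matrix concentration for importance-weighted samples. The algorithm,
however, uses only the \emph{span} of the dictionary. We control that span
directly, through a scalar potential that contracts in expectation with each
sampled point. We also bound the confidence width by the information gain without
counting dictionary elements. Beyond Markov's inequality, the only tail bounds we
use are those of Ville and Azuma--Hoeffding.

We depart from the statement in \cite{source} in one respect, because it is false
as printed. Lemma 1 of that paper applies a martingale inequality to projected
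features that depend on later observations. The resulting confidence width can be
too small, and the regret can then be linear (Theorem~\ref{thm:counter} in the
Appendix). We add a term to the width, which vanishes whenever the Nystr\"om
residual has normalized trace at most one. With this correction we prove the full
regret bound, for the same assumptions, estimators and sampling parameters
(Theorem~\ref{thm:main}). That proof does not use the Appendix.

\section{RELATED WORK}

Sampling a dictionary by approximate posterior variance is due to Calandriello et
al.\ \cite{bkb}, with a batched version in \cite{bbkb}. The closest later
analysis is that of Zenati et al.\ \cite{zenati} for contextual bandits. They
bound the estimation error through the operator norm of the projection residual,
as we do, and they note that projections complicate martingale arguments. These
three papers use confidence widths different from that of \cite{source}, and all
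rely on leverage score sampling theorems for the accuracy of the dictionary.

The averaging step in our Lemma~\ref{lem:sample} is familiar from the randomized
Kaczmarz method \cite{kaczmarz} and from randomly pivoted Cholesky \cite{rpchol}.
Operator norm bounds for the latter appear in \cite{epperly,continuous}, and
\cite{continuous} also uses the trace of a convex cutoff function of the
residual. Pivots there are drawn adaptively from the residual, whereas we need
independent inclusions with prescribed probabilities.

The other ingredients are known, and we include their short proofs. The Gaussian
mixture and the telescoping determinant follow \cite{oful}, and the regret
decomposition follows \cite{ucrl,eluder,exact}. The trace term in our width is
that of Titsias \cite{titsias}; for the accompanying determinant inequality see
\cite{bardenet}.

\section{PROBLEM STATEMENT}

An MDP $M$ has states $\cS\subset\Real^m$, actions $\cA\subset\Real^n$ and
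horizon $H$. At $z=(s,a)\in\cZ:=\cS\times\cA$, its reward has mean
$\overline R_M(z)$, and its next state has law $P_M(z)$ with mean
$\overline P_M(z)$. A policy $\pi$ maps a state and a period to an action. Its
value is
\[
V^M_{\pi,h}(s):=\mathbb E_{M,\pi}\Big[\sum_{j=h}^H\overline R_M(s_j,a_j)
\,\Big|\,s_h=s\Big],\qquad V^M_{\pi,H+1}:=0 .
\]
We write $\pi_M$ for a policy that is optimal in $M$ at all states and periods.

The agent plays $\tau$ episodes in an unknown MDP $M_\star$, whose attributes
carry the subscript $\star$. Episode $l$ starts from a prescribed state
$s_{l,1}$, follows a policy $\pi_l$ and visits $z_{l,h}=(s_{l,h},a_{l,h})$,
$1\le h\le H$. With $T=\tau H$, the regret is
\[
\cR(T):=\sum_{l=1}^{\tau}\big[V^{M_\star}_{\pi_\star,1}(s_{l,1})
-V^{M_\star}_{\pi_l,1}(s_{l,1})\big].
\]

\section{ASSUMPTIONS}\label{sec:assumptions}

We work under the assumptions of \cite{source}.

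\subsection{Value Functions}
For a distribution $\nu$ on $\cS$ with mean $\overline\nu$, put
$U^M_h(\nu):=\int V^M_{\pi_M,h+1}\,d\nu$. Let $L_M$ be the least constant such
that
\begin{equation}\label{eq:lip}
|U^M_h(\nu_1)-U^M_h(\nu_2)|\le L_M\norm{\overline\nu_1-\overline\nu_2}_2
\quad\text{for all }\nu_1,\nu_2\text{ and }1\le h\le H .
\end{equation}
A bound $L\ge L_{M_\star}$ is known. The diameter of $\cS$ is denoted by $D$.

\subsection{Mean Rewards and Transitions}
We view $\overline P_\star$ as a real function on $\cZ\times\{1,\dots,m\}$. The
functions $\overline R_\star$ and $\overline P_\star$ have norms at most $B_R$
and $B_P$ in the RKHSs of kernels $k_R$ and $k_P$. Both kernels are at most $1$
on the diagonal. In particular $|\overline R_\star|\le B_R$.

\subsection{Noise}
Given the state-action pairs up to the current one and the earlier reward noises,
the reward noise $\xi$ is $\sigma_R$-sub-Gaussian:
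$\mathbb E\,e^{u\xi}\le e^{u^2\sigma_R^2/2}$ for all real $u$. Under the
analogous conditioning, the $m$ coordinates of the transition noise are
independent and $\sigma_P$-sub-Gaussian. We do not need the further assumption in
\cite{source} that their covariance is the identity.

\section{ALGORITHM}

\subsection{Nystr\"om Estimates}
Rewards and transitions are two instances of one regression problem. Let
$(k,f,B,\sigma,\epsilon,\rho)$ stand for either
\[
(k_R,\overline R_\star,B_R,\sigma_R,\epsilon_R,H)\quad\text{or}\quad
(k_P,\overline P_\star,B_P,\sigma_P,\epsilon_P,mH),
\]
where $\epsilon_R,\epsilon_P\in(0,1)$ are parameters, and fix $\delta\in(0,1)$.
Each episode supplies $\rho$ scalar observations $y_i=f(x_i)+\xi_i$, and $\xi_i$
is $\sigma$-sub-Gaussian given $x_1,\xi_1,\dots,x_{i-1},\xi_{i-1},x_i$. The
information gain $\gamma$ is the supremum of $\frac12\ln\det(I+K/\rho)$ over the
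kernel matrices $K$ of all sequences of $\rho\tau$ points. In the two instances
it is written $\gamma_T(R)$ and $\gamma_{mT}(P)$.

Let $\phi(x):=k(x,\cdot)$ and $\norm g_G^2:=\inner{g}{Gg}$. After $l$ episodes,
the data define an operator $\Phi_lg:=\rho^{-1/2}(g(x_i))_{i\le\rho l}$ from the
RKHS to $\Real^{\rho l}$. Given a dictionary $\cD_l$, let $\Pi_l$ be the
orthogonal projection onto $\spn\{\phi(x):x\in\cD_l\}$, and put
\[
\tilde\Phi_l:=\Phi_l\Pi_l,\qquad E_l:=\Phi_l(I-\Pi_l),\qquad
G_l:=I+\Phi_l^*\Phi_l,\qquad \tilde G_l:=I+\tilde\Phi_l^*\tilde\Phi_l .
\]
These last two operators are finite-rank perturbations of $I$, with
$\det G_l=\det(I+\Phi_l\Phi_l^*)$ and likewise for $\tilde G_l$. The approximate
mean and standard deviation are
\[
\tilde\mu_l:=\rho^{-1/2}\tilde G_l^{-1}\tilde\Phi_l^*(y_i)_{i\le\rho l},
\qquad \tilde\sigma_l(x):=\norm{\phi(x)}_{\tilde G_l^{-1}} .
\]
They equal the estimates of \cite{source}, since the Nystr\"om features
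$(K_{\cD_l}^{1/2})^\dagger k_{\cD_l}(x)$ used there have the same inner products
as the vectors $\Pi_l\phi(x)$.

We start with $\cD_0=\emptyset$. After episode $l$, the dictionary $\cD_l$ is
drawn afresh by keeping each $x_i$, $i\le\rho l$, independently with
probability\footnote{Read literally, the indices in \cite{source} define a
dictionary through the variance computed from that same dictionary. We use the
latest available variance, as in the scheme of \cite{bkb} that is invoked there.}
\begin{equation}\label{eq:prob}
\min\{\eta\,\tilde\sigma_{l-1}^2(x_i),1\},\qquad
\eta:=\frac{6\lambda\ln(12T/\delta)}{\epsilon^2},\qquad
\lambda:=\frac{1+\epsilon}{1-\epsilon}.
\end{equation}
Note that $\eta\ge48\ln(12T/\delta)$, because $1+\epsilon\ge2\epsilon$ and
$\epsilon(1-\epsilon)\le\frac14$.

\subsection{Kernel-UCRL}
The confidence width is
\begin{equation}\label{eq:beta}
\beta_l:=B\Big(1+\frac1{\sqrt{1-\epsilon}}\Big)
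+\frac{\sigma}{\sqrt\rho}\sqrt{2\ln(6/\delta)+\ln\det\tilde G_l+(t_l-1)_+}\,,
\end{equation}
where
$t_l:=\tr E_lE_l^*=\rho^{-1}\sum_{i\le\rho l}
\big(k(x_i,x_i)-\norm{\Pi_l\phi(x_i)}^2\big)$.
The term $(t_l-1)_+=\max\{t_l-1,0\}$ is our correction. It involves only
quantities that the algorithm already computes.

In episode $l$, let $\cM_l$ be the set of MDPs $M$ such that $L_M\le L$ and, for
all $z\in\cZ$,
\begin{equation}\label{eq:sets}
|\overline R_M(z)-\tilde\mu_{R,l-1}(z)|\le\beta_{R,l-1}\tilde\sigma_{R,l-1}(z),
\qquad
\norm{\overline P_M(z)-\tilde\mu_{P,l-1}(z)}_2
\le\beta_{P,l-1}\norm{\tilde\sigma_{P,l-1}(z)}_2 .
\end{equation}
Here $\tilde\mu_{P,l-1}(z)$ and $\tilde\sigma_{P,l-1}(z)$ list the values at
$(z,1),\dots,(z,m)$. Kernel-UCRL picks an $M_l\in\cM_l$ that maximizes
$V^M_{\pi_M,1}(s_{l,1})$ and plays $\pi_l=\pi_{M_l}$. As in \cite{source}, we take
the existence of such a (measurable) choice for granted. If $\cM_l$ is empty, any
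policy may be played.

\section{ANALYSIS OF KERNEL-UCRL}

\subsection{Regret Bound}
We use two classical inequalities. By \emph{Ville's inequality}, a nonnegative
supermartingale started at $1$ ever exceeds $1/p$ with probability at most $p$.
By the \emph{Azuma--Hoeffding inequality}, a sum of $T$ martingale differences,
each lying in a predictable interval of length $c$, exceeds $cu$ with probability
at most $e^{-2u^2/T}$, for $u>0$.

The first lemma says that a vector orthogonal to a random sample is nearly
orthogonal to all the data.

\begin{lemma}\label{lem:sample}
Let $v_1,\dots,v_N$ be vectors in a Hilbert space, let $d:=\sum_i\norm{v_i}^2$,
and let $\alpha,q>0$. Keep each $v_i$ independently with probability at least
$\min\{q\norm{v_i}^2,1\}$. Then, with probability at least
$1-(d/\alpha)e^{-\alpha q}$, every $u$ orthogonal to the kept vectors satisfies
$\sum_i\inner{u}{v_i}^2\le2\alpha\norm u^2$.
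\end{lemma}

\begin{proof}
We may work in the span of the $v_i$ and assume that none of them is zero. We may
also assume $d>\alpha$, since otherwise Cauchy--Schwarz gives the claim. Let
$A:=\sum_iv_iv_i^T$. For a set $J$ of indices, let $Q_J$ be the orthogonal
projection onto $\{v_j:j\in J\}^\perp$. Let $Z_J$ be the positive part of
$Q_J(A-\alpha I)Q_J$, obtained by setting its negative eigenvalues to zero. Our
potential is $F(J):=\tr Z_J$.

Let $Y$ be the orthogonal projection onto the range of $Z_{J\cup\{i\}}$. This
range lies in that of $Q_J$ and is orthogonal to $v_i$. These two facts give, in
turn,
\begin{equation}\label{eq:step}
F(J\cup\{i\})=\tr\big(Y(A-\alpha I)\big)\le\tr(YZ_J)
\le F(J)-\frac{v_i^TZ_Jv_i}{\norm{v_i}^2}.
\end{equation}
In particular, $F$ is nonincreasing. If $i$ is drawn with probability
$\norm{v_i}^2/d$, the last fraction has mean $\tr(Z_JA)/d$. This is at least
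$\alpha F(J)/d$, because $\tr(Z_J(A-\alpha I))=\tr Z_J^2\ge0$. Since
$F(\emptyset)\le d$, the expected potential after $j$ independent draws is at
most $d(1-\alpha/d)^j$.

Now let the number of draws be Poisson with mean $qd$. The expected potential is
then at most $de^{-\alpha q}$, and the indices appear independently, with
probabilities $1-e^{-q\norm{v_i}^2}\le\min\{q\norm{v_i}^2,1\}$. By monotonicity,
the kept set $J$ also satisfies $\mathbb E\,F(J)\le de^{-\alpha q}$. Markov's
inequality gives $F(J)\le\alpha$ with the stated probability. On this event,
$Q_Ju=u$ implies $u^T(A-\alpha I)u\le u^TZ_Ju\le\alpha\norm u^2$.
\end{proof}

\begin{lemma}\label{lem:dict}
With probability at least $1-\delta/16$, for all $0\le l<\tau$,
\[
\norm{E_l}\le\tfrac12\qquad\text{and}\qquad
\tfrac47G_l\preceq\tilde G_l\preceq\tfrac74G_l .
\]
\end{lemma}

\begin{proof}
The first claim implies the second. Indeed, $\norm{\Phi_lg}$ and
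$\norm{\tilde\Phi_lg}$ then differ by at most $\norm g/2$, and
$u^2+(v+u/2)^2\le\frac74(u^2+v^2)$ for all real $u,v$.

For $l\ge1$, condition on everything before the draw of $\cD_l$. By
\eqref{eq:prob}, Lemma~\ref{lem:sample} applies to the vectors
$v_i=\rho^{-1/2}\tilde G_{l-1}^{-1/2}\phi(x_i)$, $i\le\rho l$, with $q=\eta$,
$\alpha=1/18$ and $d\le l$. Taking $u=\tilde G_{l-1}^{1/2}g$, we obtain
\begin{equation}\label{eq:null}
\norm{\Phi_lg}^2\le\tfrac19\norm g^2_{\tilde G_{l-1}}
\quad\text{whenever }\Pi_lg=0 .
\end{equation}
The failure probabilities sum to at most
$\sum_{l<\tau}18\,l\,(\delta/(12T))^2\le\delta/16$.

If no failure occurs, we induct from $E_0=0$. The claim for $l-1$ gives
$\tilde G_{l-1}\preceq\frac74G_{l-1}\preceq\frac74G_l$, so the right side of
\eqref{eq:null} is at most $\frac15(\norm g^2+\norm{\Phi_lg}^2)$. Hence
$\norm{\Phi_lg}\le\norm g/2$ whenever $\Pi_lg=0$, that is,
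$\norm{E_l}\le\frac12$.
\end{proof}

\begin{lemma}\label{lem:conf}
Put
\begin{equation}\label{eq:C}
C:=B\Big(1+\frac1{\sqrt{1-\epsilon}}\Big)
+\frac{\sigma}{\sqrt\rho}\sqrt{2\ln(6/\delta)+6\gamma}\,,
\end{equation}
and let $I_l$ index the observations of episode $l$. With probability at least
$1-\delta/3-\delta/16$,
\begin{enumerate}
\item[(a)] $|f(x)-\tilde\mu_l(x)|\le\beta_l\tilde\sigma_l(x)$ for all $x$ and all
$0\le l<\tau$;
\item[(b)] $\beta_l\le C$ for all $0\le l<\tau$;
\item[(c)] $\sum_{l=1}^\tau\sum_{i\in I_l}\tilde\sigma_{l-1}^2(x_i)
\le2e\rho\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound the unprojected noise $S_l:=\Phi_l^*(\xi_i)_{i\le\rho l}$. Run
Gram--Schmidt on the vectors $\rho^{-1/2}\phi(x_i)$ in time order. This gives
coordinate vectors $c_i\in\Real^{\rho\tau}$ with the same inner products, where
$c_i$ depends only on $x_1,\dots,x_i$. For each $w\in\Real^{\rho\tau}$, the
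process
\[
\exp\sum_{i\le j}\Big(\frac{\xi_i\,w^Tc_i}{\sigma}-\frac{(w^Tc_i)^2}{2}\Big),
\qquad j=0,\dots,\rho\tau,
\]
is a supermartingale. So is its average over $w\sim\mathcal N(0,I)$, which at
$j=\rho l$ equals
$(\det G_l)^{-1/2}\exp\big(\norm{S_l}^2_{G_l^{-1}}/(2\sigma^2)\big)$. By Ville's
inequality, with probability at least $1-\delta/3$,
\begin{equation}\label{eq:noise}
\norm{S_l}^2_{G_l^{-1}}\le\sigma^2\big(2\ln(3/\delta)+\ln\det G_l\big)
\quad\text{for all }l\le\tau .
\end{equation}
Assume \eqref{eq:noise} and the conclusion of Lemma~\ref{lem:dict}. The rest of
the proof is deterministic. In (a) and (b) we drop the index $l$.

(a) The error $g:=\tilde\mu-f$ satisfies
$\tilde Gg=-f+\tilde\Phi^*Ef+\rho^{-1/2}\Pi S$. Pairing with $g$ gives
\[
\norm g_{\tilde G}^2\le B\norm g+\tfrac12B\norm{\tilde\Phi g}
+\rho^{-1/2}\norm S_{G^{-1}}\norm{\Pi g}_G .
\]
Each of $\norm g$, $\norm{\tilde\Phi g}$ and
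$\norm{\Pi g}_G=(\norm{\Pi g}^2+\norm{\tilde\Phi g}^2)^{1/2}$ is at most
$\norm g_{\tilde G}$. Therefore
$\norm g_{\tilde G}\le\frac32B+\rho^{-1/2}\norm S_{G^{-1}}$. Next,
\begin{equation}\label{eq:split}
\Phi\Phi^*=\tilde\Phi\tilde\Phi^*+EE^*,
\end{equation}
so concavity of $\ln\det$ gives
\[
\ln\det G\le\ln\det\tilde G+\tr\big((I+\tilde\Phi\tilde\Phi^*)^{-1}EE^*\big)
\le\ln\det\tilde G+t .
\]
Since $t\le(t-1)_++2\ln2$, inequality \eqref{eq:noise} now yields
$\norm g_{\tilde G}\le\beta$. Finally,
$|g(x)|=|\inner{g}{\phi(x)}|\le\norm g_{\tilde G}\,\tilde\sigma(x)$.

(b) By \eqref{eq:split}, both $\ln\det\tilde G$ and $\ln\det(I+EE^*)$ are at most
$\ln\det G\le2\gamma$. The eigenvalues of $EE^*$ lie in $[0,1]$, where
$u\le2\ln(1+u)$. Hence $t\le4\gamma$ and $\beta\le C$.

(c) The positive operator $G_{l-1}^{-1/2}(G_l-G_{l-1})G_{l-1}^{-1/2}$ has trace
$u_l:=\rho^{-1}\sum_{i\in I_l}\norm{\phi(x_i)}^2_{G_{l-1}^{-1}}\le1$. Thus
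$\det G_l/\det G_{l-1}\ge1+u_l\ge2^{u_l}$, and multiplying over $l$ gives
$\sum_lu_l\le2\gamma/\ln2$. Since
$\tilde G_{l-1}^{-1}\preceq\frac74G_{l-1}^{-1}$, the sum in (c) is at most
$7\rho\gamma/(2\ln2)\le2e\rho\gamma$.
\end{proof}

\begin{theorem}[Regret of Kernel-UCRL]\label{thm:main}
Under the assumptions of Section~\ref{sec:assumptions}, take any
$\delta,\epsilon_R,\epsilon_P\in(0,1)$ and run Kernel-UCRL with the sampling rule
\eqref{eq:prob} and the width \eqref{eq:beta}. With probability at least
$1-\delta$,
\[
\cR(T)\le(LD+2B_RH)\sqrt{2T\ln(3/\delta)}
+2C_{R,T}\sqrt{2eH\gamma_T(R)\,T}
+2LC_{P,T}\sqrt{2emH\gamma_{mT}(P)\,T},
\]
where $C_{R,T}$ and $C_{P,T}$ are the values of \eqref{eq:C} for rewards and
transitions.
\end{theorem}

\begin{proof}
Let $W_{l,h}:=V^{M_l}_{\pi_l,h}-V^{M_\star}_{\pi_l,h}$, with $W_{l,h}:=0$ if
$\cM_l$ is empty. For $1\le h\le H$, the values of $W_{l,h+1}$ lie in an interval
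of length $LD+2B_RH$. This follows from \eqref{eq:lip} for point masses and from
$|\overline R_\star|\le B_R$. The function $W_{l,h+1}$ is determined before
episode $l$, so
\[
\Delta_{l,h}:=\int W_{l,h+1}\,dP_\star(z_{l,h})-W_{l,h+1}(s_{l,h+1})
\]
are martingale differences. By Azuma--Hoeffding, their sum is at most the first
term of the bound, except with probability $(\delta/3)^4$. Assume this, together
with both instances of Lemma~\ref{lem:conf}. The total failure probability is at
most $\delta/81+2(\delta/3+\delta/16)<\delta$.

By Lemma~\ref{lem:conf}(a), $M_\star\in\cM_l$ for every $l\le\tau$, so optimism
gives $\cR(T)\le\sum_lW_{l,1}(s_{l,1})$. Subtracting the Bellman equations of
$\pi_l$ in $M_l$ and $M_\star$ at $z=z_{l,h}$, we get
\begin{align*}
W_{l,h}(s_{l,h})-W_{l,h+1}(s_{l,h+1})
&=\Delta_{l,h}+\overline R_{M_l}(z)-\overline R_\star(z)
+U^{M_l}_h(P_{M_l}(z))-U^{M_l}_h(P_\star(z))\\
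&\le\Delta_{l,h}+2C_{R,T}\,\tilde\sigma_{R,l-1}(z)
+2LC_{P,T}\norm{\tilde\sigma_{P,l-1}(z)}_2 .
\end{align*}
The inequality uses \eqref{eq:lip}, the bounds \eqref{eq:sets} for both MDPs, and
Lemma~\ref{lem:conf}(b). Sum over the $T$ pairs $(l,h)$. The left side telescopes
to $\sum_lW_{l,1}(s_{l,1})$. By Cauchy--Schwarz and Lemma~\ref{lem:conf}(c), the
two sums of standard deviations are at most $\sqrt{2eH\gamma_T(R)T}$ and
$\sqrt{2emH\gamma_{mT}(P)T}$.
\end{proof}

\subsection{Comparison with the Original Bound}
The bound in \cite[Theorem 1]{source} has the same three terms. Its last two
carry additional factors $\sqrt{\lambda_R}\ge1$ and $\sqrt{\lambda_P}\ge1$, and
in place of \eqref{eq:C} it has
\[
O\Big(\frac{B}{\sqrt{1-\epsilon}}+\frac{\sigma}{\sqrt\rho}
\sqrt{\ln(1/\delta)+\frac{\lambda^2}{\epsilon^2}\,\gamma\ln^2(\rho\tau/\delta)}
\Big),
\]
with constants inside logarithms suppressed. Theorem~\ref{thm:main} therefore
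implies that bound. The factor $\lambda^2\epsilon^{-2}\ln^2(\rho\tau/\delta)$
comes from bounding $\ln\det\tilde G_l$ through the size of the dictionary, a
step that \eqref{eq:split} makes unnecessary.

The corrected and uncorrected algorithms act identically as long as
$t_{R,l},t_{P,l}\le1$. So for the uncorrected algorithm, with probability at
least $1-\delta$, either the bound of Theorem~\ref{thm:main} holds or one of
these observable traces exceeds $1$.

\section{CONCLUSIONS}
The regret analysis asks one thing of the dictionary, namely
$\norm{E_l}\le\frac12$, and a scalar potential is enough to establish it. Any
other rule that guarantees this inequality, even one that depends on the observed
noise, gives the same regret bound with the width \eqref{eq:beta}. We have not
treated the results of \cite{source} on posterior sampling and Fourier features.

\section*{APPENDIX}

We show that the width used in \cite{source} has to be changed.

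\begin{theorem}[Linear regret with the uncorrected width]\label{thm:counter}
Fix $\delta,\epsilon_R,\epsilon_P\in(0,1)$ and delete $(t_l-1)_+$ from
\eqref{eq:beta}. For every large $T$ there is an instance satisfying all the
assumptions of \cite{source}, with
\[
H=m=L=B_R=B_P=\sigma_R=\sigma_P=1,\quad D=2,\quad
\gamma_T(P)=0,\quad\gamma_T(R)=O(T^{1/4}\ln T),
\]
on which Kernel-UCRL has $\cR(T)\ge T/2$ with probability $1-o(1)$, however ties
are broken.
\end{theorem}

On these instances \cite[Theorem 1]{source}, read with absolute implied
constants, asserts $\cR(T)=O(T^{3/4}\ln^2T)$. The idea is to make the algorithm
choose a point that records past noise. That point tilts the span of the
dictionary while adding little to $\ln\det\tilde G_l$.

\begin{proof}
\emph{The instance.}
Let $\cS=[-1,1]$ and $k_P=0$, and let every next state be an independent uniform
sign. Since $H=1$, every MDP has $L_M=0$, and the algorithm picks an action that
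maximizes the reward index $\tilde\mu+\beta\tilde\sigma$ at the initial state.

Put $n:=\lceil T^{1/4}\rceil$, $\kappa:=n^{-2/3}$ and
$\cA:=\{\pm1,\pm(1+\kappa)^{-1}\}^n$. Take an orthonormal basis
$e_0,\dots,e_n,b_1,b_2$ of $\Real^{n+3}$ and let $\cW:=\spn\{b_1,b_2\}$. Choose
$w_1,\dots,w_n\in\cW$ such that $w(a):=\sum_ia_iw_i$ is nonzero on $\cA$ and its
direction $\hat w(a):=w(a)/\norm{w(a)}$ determines the signs of $a$. A generic
choice works. Indeed, $\det(w(a),w(a'))$ is a nonzero polynomial in the $w_i$
when $a,a'$ are linearly independent, while dependent $a,a'$ with different signs
give opposite directions.

Let $k_R$ be the inner product of the features $\phi$ specified below, and let
$\overline R_\star=\inner{e_0}{\phi}$. Unspecified features are zero. The
parameter $\theta>0$ is chosen sufficiently small after $T$ is fixed. The first
$n+3$ episodes start at distinct states, and all later ones at one further state.
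There are four stages.
\begin{enumerate}
\item In the first two episodes, all actions have feature $b_1$ and $b_2$,
respectively.
\item In the $i$-th of the next $n$ episodes, all actions have feature
$\sqrt\kappa\,e_i+\theta w_i$, and the reward is an independent uniform sign
$r_i$. Rewards in the other stages are noiseless.
\item In the next episode, action $a$ has feature
$\frac12\hat w(a)+\theta^2\big(\sum_{i=1}^n\sign(a_i)e_i-\sqrt n\,e_0\big)$.
\item In the remaining episodes, one action has feature $e_0$ and the others have
feature $0$.
\end{enumerate}
All features have norm at most $1$, and
$\gamma_T(R)\le\frac12(n+3)\ln(1+T)$. It suffices to show that, with probability
$1-o(1)$, the action with feature $e_0$ is never played, since then
$\cR(T)\ge T-n-3$.

\emph{The dictionaries.}
We always have $\tilde\sigma^2\le\norm\phi^2$. Until $e_0$ is played, we also
have $\norm{\Phi^*\Phi}\le2$ and hence $\tilde\sigma^2\ge\norm\phi^2/3$. (Both
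bounds hold whichever dictionary defines $\tilde\sigma$.) Up to that time the
points of stages 1 and 3 are therefore always kept, since $\eta\ge48$. Each point
of stage 2 is kept with probability at most $2\eta\kappa$. Let
$J\subset\{1,\dots,n\}$ index the kept points of stage 2 in a given dictionary.
With $j=\lceil\sqrt n\rceil$ and $T$ large,
\[
\mathbb P(|J|\ge j)\le\binom nj(2\eta\kappa)^j
\le(2e\eta n^{-1/6})^j\le2^{-\sqrt n}.
\]
So with probability $1-o(1)$ every dictionary has $|J|\le\sqrt n$, and we assume
this. For fixed $T$ there are finitely many triples $(r,J,a)$, so the estimates
below as $\theta\to0$ are uniform in them.

\emph{Stage 3 records the noise.}
Here the dictionary spans $\cW\oplus\spn\{e_i:i\in J\}$. Define $a^*\in\cA$ by
$a_i^*=r_i/(1+\kappa)$ for $i\in J$ and $a_i^*=r_i$ otherwise. At $\theta=0$ the
regression decouples, and its residual at the $i$-th point of stage 2 is $a_i^*$.
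For small $\theta$ that residual is thus $a_i^*+O(\theta)$. The $\cW$-component
of the normal equation
$\tilde\mu=\sum_i(y_i-\tilde\mu(x_i))\Pi\phi(x_i)$ then reads
$2\tilde\mu_{\cW}=\theta w(a^*)+O(\theta^2)$. The $\cW$-block of $\tilde G$ is
$2I+O(\theta^2)$ and its off-diagonal blocks are $O(\theta)$, so the $\cW$-block
of $\tilde G^{-1}$ is $\frac12I+O(\theta^2)$. As $\beta$ stays bounded when
$\theta\to0$, the index of action $a$ is
\[
\frac{\beta}{\sqrt8}+\frac\theta4\inner{\hat w(a)}{w(a^*)}+O(\theta^2).
\]
For small $\theta$, every maximizer has $\hat w(a)=\hat w(a^*)$, and hence
$\sign(a_i)=r_i$ for all $i$.

\emph{Stage 4 rejects the best action.}
Suppose that $e_0$ has not yet been played. Zero features contribute nothing, so
the current dictionary spans $\cW\oplus\cU$, where
\[
\cU:=\spn\big(\{e_i:i\in J\}\cup\{u\}\big),\qquad
u:=\sum_{1\le i\le n,\;i\notin J}r_ie_i-\sqrt n\,e_0 .
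\]
This space does not depend on $\theta>0$. Let $\theta\to0$. Then
$\Phi^*y\to\sqrt\kappa\,r$, where $r:=\sum_{i=1}^nr_ie_i$. The limit of
$\tilde G$ is block diagonal: it is at most $3I$ on $\cW$, lies between $I$ and
$(1+\kappa)I$ on $\cU$, and equals $I$ on their orthogonal complement. Thus in
the limit $\ln\det\tilde G\le2\ln3+\kappa(\sqrt n+1)$, and the uncorrected
$\beta$ is bounded by a constant depending only on $\delta$ and $\epsilon_R$.
Moreover $\inner{e_0}{\Pi r}=\inner{e_0}{u}\inner{u}{r}/\norm u^2$, so in the
limit, for large $T$,
\[
\inner{e_0}{\tilde\mu}
=\sqrt\kappa\,\inner{e_0}{\tilde G^{-1}\Pi r}
\le\sqrt\kappa\,\big(\inner{e_0}{\Pi r}+\kappa\sqrt n\big)
=\sqrt{\kappa n}\,\Big(\kappa-\frac{n-|J|}{2n-|J|}\Big)
\le-\frac{n^{1/6}}3 .
\]
Since $\tilde\sigma\le1$, the index of $e_0$ is negative for large $T$ and small
$\theta$. The other actions have index $0$, so one of them is played. By
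induction, $e_0$ is never played.
\end{proof}

\end{document}
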